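# On a Counting Proof of the Vapnik–Chervonenkis Inequality

Claude

*Autonomous unpublished manuscript*

Pearl's bounds on the error of inferred models rest on one theorem, the Vapnik–Chervonenkis inequality. This paper proves it by a one-step counting recurrence, for independent, identically distributed observations and under a customary measurability assumption. We count the subsets of a sample that are cut out by events of unduly small probability. Each of $\lfloor\varepsilon n\rfloor$ further observations multiplies the expected count by at least $1+\varepsilon$, yet the count cannot exceed the growth function. The proof needs no symmetrization lemma, random signs, exponential moments or concentration inequality. It gives a better exponent than the one Pearl quotes, and holds for every sample size.

INDEX TERMS: Inductive inference, uniform convergence, growth function, error probability, credibility, counting.

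## 1 INTRODUCTION

Csikós and Mustafa [1] recall a remark of Matoušek about the double-sample argument of learning theory:

> "one might be tempted to believe that it works by some magic."

That argument answers a plain question. If a model is chosen after the data have been seen, how far can its observed error rate lie from its true one? In his study of complexity and credibility, Pearl [2] states a single theorem, due to Vapnik and Chervonenkis [3], and derives his error bounds from it. For a class $S$ of events with growth function $m$, and for $n>2/\varepsilon^2$ independent observations, it asserts that the relative frequencies $\nu_n$ satisfy

$$\Pr\Big(\sup_{A\in S}|\nu_n(A)-P(A)|\ge\varepsilon\Big)\le 4\,m(2n)\,e^{-n\varepsilon^2/8}.\tag{1}$$

This is Eq. (31) of [2], and it is the theorem proved here.

The original proof and its textbook form [4, Theorem 4.3] use Chebyshev's inequality to replace $P$ by the frequencies in a second sample. They then condition on both samples, shuffle them, and apply a separately proved tail bound to each dichotomy.

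The shortest earlier proof known to us works with exponential moments; see [5, 6] for the method and [7] for a recent version. It applies Markov's inequality to an exponential and introduces the second sample by Jensen's inequality. It then inserts random signs, sums conditionally over dichotomies, uses $\cosh\lambda\le e^{\lambda^2/2}$, and chooses $\lambda$. For finite spaces, with other constants, the second sample can be avoided by repeated subsampling and Chernoff's bound [1].

Each of these routes first reduces the problem to finitely many events and then proves or cites a concentration estimate. The proof below replaces both stages by one recurrence. Its ingredients are that a new observation misses $A$ with probability $1-P(A)$, and that $\binom Nk/\binom{N-1}k=1/(1-k/N)$.

Section 2 fixes the notation. Section 3 contains the entire proof. Section 4 returns to models and draws two further consequences from the recurrence. Section 5 discusses the origins of the ideas.

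## 2 FORMAL NOTATION FOR SAMPLES, EVENTS AND TRACES

Let $z_1,z_2,\dots$ be independent observations with common law $P$, and let $S$ be a nonempty class of measurable events. Write $[N]=\{1,\dots,N\}$. The *trace* of an event $A$ at stage $N$ is

$$\{i\in[N]: z_i\in A\}.$$

The relative frequency $\nu_n(A)$ is the size of the trace at stage $n$, divided by $n$.

DEFINITION 1. The *growth function* $m(N)$ is the largest number of distinct traces that members of $S$ have on any sequence of $N$ points.

The function $m$ is nondecreasing. It is unchanged if every event is replaced by its complement.

Inequality (1) needs some measurability assumption [8, Chapter 6], which [2] leaves tacit. We assume that the events "some $A\in S$ with $P(A)\le p$ has trace $I$ at stage $N$" are measurable, and likewise with $P(A)\ge p$. This is automatic for countable $S$. After completing the product measure, it also holds for any jointly Borel family on a Euclidean space with finitely many real parameters, since these events are then projections of Borel sets. Pearl's Boolean formulae, circuits and perceptrons (with Borel features) are therefore all covered.

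## 3 INFLATED TRACES AND UNIFORM CONVERGENCE

Fix $n\ge1$ and $0<\varepsilon\le1$, and put $r=\lfloor\varepsilon n\rfloor$. An event that occurs too often in the first $n$ observations leaves a trace that is large for its probability. We ask what becomes of such traces when sampling continues.

DEFINITION 2. A set $I\subseteq[N]$ is *inflated* at stage $N\ge n$ if it is the trace at that stage of some $A\in S$ with

$$P(A)\le |I|/n-\varepsilon .$$

The denominator stays equal to $n$ as $N$ grows.

**LEMMA.** *Under the assumptions of Section 2,*

$$\Pr\big(\nu_n(A)\ge P(A)+\varepsilon\text{ for some }A\in S\big)\le\frac{m(n+r)}{(1+\varepsilon)^{r}}.\tag{2}$$

*Proof.* For $0\le k\le n$, let $D_N(k)$ be the expected number of inflated sets of size $k$ at stage $N$. All $k$-subsets of $[N]$ are equally likely to be inflated, so

$$D_N(k)=\binom Nk\Pr\big([k]\text{ is inflated at stage }N\big).$$

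Let $N>n$, and fix values of $z_1,\dots,z_{N-1}$ for which some event $A$ makes $[k]$ inflated. Then $[k]$ stays inflated whenever $z_N\notin A$, which has probability at least $1+\varepsilon-k/n$. The binomial coefficient meanwhile grows by the factor $1/(1-k/N)$. Hence

$$D_N(k)\ \ge\ \frac{1+\varepsilon-k/n}{1-k/N}\;D_{N-1}(k).\tag{3}$$

For $N\le(1+\varepsilon)n$ we have $k/n\le(1+\varepsilon)k/N$, so the fraction is at least $1+\varepsilon$.

The event in (2) says that some set is inflated at stage $n$. Its probability is therefore at most

$$\sum_{k=0}^nD_n(k)\ \le\ (1+\varepsilon)^{-r}\sum_{k=0}^nD_{n+r}(k)\ \le\ (1+\varepsilon)^{-r}\,m(n+r),$$

where the last step holds because every inflated set is a trace. ∎

**THEOREM.** *Under the assumptions of Section 2, for every $n\ge1$ and $\varepsilon>0$,*

$$\Pr\Big(\sup_{A\in S}|\nu_n(A)-P(A)|\ge\varepsilon\Big)\le 4\,m(2n)\,2^{-n\varepsilon^2}.\tag{4}$$

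*In particular (1) holds, since $\ln2>1/8$.*

*Proof.* The event is empty if $\varepsilon>1$. Otherwise apply the Lemma to $S$ and to the class of complements. Since $\varepsilon n-1<r\le n$ and $2^\varepsilon\le1+\varepsilon\le2$, the probability that some $A\in S$ deviates by at least $\varepsilon$ is at most

$$2\,m(2n)(1+\varepsilon)^{1-\varepsilon n}\le4\,m(2n)\,2^{-n\varepsilon^2}.$$

To allow for a supremum that is not attained, use this bound at $\varepsilon'<\varepsilon$ and let $\varepsilon'\uparrow\varepsilon$. ∎

## 4 MODEL COMPLEXITY AND ERROR

Nothing in this section is needed for the Theorem. We keep the assumptions of Section 2.

Let the observations be labelled pairs $z=(x,y)$, and let $I_c$ be the set of models of complexity at most $c$. Take $S$ to consist of the error events $\{(x,y):f(x)\ne y\}$ for $f\in I_c$. Then (4) bounds the disparity between the observed and true error rates of a model in $I_c$, however it was selected.

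For formulae and circuits, $m(N)\le|I_c|$. For perceptrons on $c$ fixed features with a threshold, Cover's count [9] gives $m(N)\le2\sum_{i=0}^{c}\binom{N-1}{i}$. Pearl obtains his disparity bounds by substituting such estimates into (1), so they hold with $2^{-n\varepsilon^2}$ in place of $e^{-n\varepsilon^2/8}$.

One may ask whether anything is gained by continuing beyond $r$ steps. For $0<\varepsilon\le1$ and every integer $s\ge0$, iteration of (3) gives

$$D_{n+s}(k)\ge D_n(k)\prod_{j=1}^{s}\frac{1+\varepsilon-k/n}{1-k/(n+j)}.\tag{5}$$

*The exponent.* Suppose $2\varepsilon n\ge2$ and take $s=\lfloor2\varepsilon n\rfloor-1$. The mean of $n+1,\dots,n+s$ is at most $(1+\varepsilon)n$, and $t\mapsto\ln(1-k/t)$ is concave and nondecreasing for $t>n$. Thus

$$\prod_{j=1}^s\Big(1-\frac{k}{n+j}\Big)\le\Big(1-\frac{k}{(1+\varepsilon)n}\Big)^{s}=\Big(\frac{1+\varepsilon-k/n}{1+\varepsilon}\Big)^{s}.$$

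The product in (5) is therefore at least $(1+\varepsilon)^s$, and (2) holds with $s$ in place of $r$. Using complements and $2\varepsilon n-2<s\le2n$, we obtain

$$\Pr\big(|\nu_n(A)-P(A)|\ge\varepsilon\text{ for some }A\in S\big)\le8\,m(3n)\,(1+\varepsilon)^{-2\varepsilon n}.\tag{6}$$

If $2\varepsilon n<2$ the right side exceeds 1, so (6) holds for all $n$.

The exponential rate in (6) is $2\varepsilon\ln(1+\varepsilon)=2\varepsilon^2-O(\varepsilon^3)$. Its leading term cannot be improved, since a single event of probability $1/2$ has rate $2\varepsilon^2+O(\varepsilon^4)$. Devroye [10] obtained exactly $2\varepsilon^2$, with the growth function evaluated at $n^2$.

*Perfect fit.* For the class of complements, $D_n(n)$ is the probability that some $A\in S$ with $P(A)\ge\varepsilon$ contains none of the first $n$ observations. With $k=n$ and $s=r$, the product in (5) is

$$\prod_{j=1}^r\frac{\varepsilon(n+j)}{j}\ \ge\ \frac{r^r}{r!}\ \ge\ 2^{r-1}\ \ge\ 2^{\varepsilon n-2}.$$

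Here $0^0=1$, and the middle inequality follows by induction from $(1+1/j)^j\ge2$. Consequently

$$\Pr\big(\text{some }f\in I_c\text{ fits all the data and has error}\ge\varepsilon\big)\le4\,m(2n)\,2^{-\varepsilon n}.\tag{7}$$

Integrate the smaller of 1 and this bound over $\varepsilon$. It follows that a measurable procedure which always returns a perfectly fitting model in $I_c$ has expected error at most $(\log_2m(2n)+4)/n$. Bounds of the form (7) are known [11], and [7] gives one with a smaller constant. We include it because it comes from the same recurrence.

## 5 DISCUSSION

The proof retains two ideas of Vapnik and Chervonenkis [3]: drawing extra observations, and using the symmetry of the enlarged sample. Varying the number of extra observations is also an established device [6, 10, 12].

One cannot simply omit them and take a union bound over the traces on the original sample, as is done in the preprint [13], because the events so selected depend on that sample. For the finite subsets of $[0,1]$ under Lebesgue measure, the largest deviation is always 1, whereas $2m(n)e^{-2n\varepsilon^2}<1$ at $\varepsilon=0.9$.

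What changes here is the use made of the extra observations. In the double-sample proofs they estimate $P(A)$, and a concentration argument must then show that two parts of one sample rarely disagree. Here they are only required to miss $A$. The probability of this is explicit, and for $\lfloor\varepsilon n\rfloor$ steps its cost is outweighed by the growing number of positions that a trace can occupy.

This step has several relatives. Pearl's own Eq. (7), in his treatment of capacity, bounds the chance that a realizable sample survives one more observation. Comparing expected numbers of configurations at different sample sizes is familiar from Clarkson and Shor [14] and from Gärtner and Welzl [15]. For a single event, combinatorial proofs of Chernoff's bound appear in [16, 17]. We have not found the count of inflated traces, or the derivation of (1) from (3), in earlier work.

Pearl concluded that the credibility of a model depends on the number of dichotomies available to the modeller. The Lemma shows the mechanism directly. A class that overstates some probability by $\varepsilon$ with chance $\eta$ on $n$ observations must produce at least $\eta(1+\varepsilon)^{\lfloor\varepsilon n\rfloor}$ dichotomies on some sample of size $n+\lfloor\varepsilon n\rfloor$.
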